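# A Short Proof of the Sample-Complexity Bounds for Continuous-Variable Distributed Inner-Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed inner-product estimation (DIPE) asks two laboratories to estimate $\operatorname{Tr}(\rho\sigma)$ when each holds copies of only one of the states. For continuous-variable (CV) systems, Tang *et al.* recently gave a homodyne protocol with finite-sample guarantees for energy-constrained states and stronger guarantees for Gaussian states. We give a shorter and more elementary proof of these results, for the same estimator and with the same constants. It rests on one comparison: two marginals of the squared characteristic function are dominated by the laws of differences of independent homodyne outcomes. Constant, quadratic, and exponential test functions then control the variance, the finite-energy bias, and the Gaussian bias, respectively.

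## I. INTRODUCTION

Optical and microwave fields carry quantum information in continuous quadratures, which are routinely read out by homodyne detection [1,2]. When two such devices are operated separately, one would like to compare their outputs without bringing them together or reconstructing either one. The basic form of this problem is DIPE, in which $f=\operatorname{Tr}(\rho\sigma)$ is estimated from local measurements and classical messages [3,4].

Kernel methods have been used to estimate CV purities and overlaps from quadrature data [5,6]. Wang [7] analyzed energy-constrained protocols based on displaced parity, Haar measurements, and homodyne shadows. In parallel, Tang *et al.* [8] introduced the estimator studied here, which uses homodyne measurements at shared random phases. Consider $M$ modes with mean photon number at most $E$ per mode, and put $K=4ME+2M$. Their main result is that

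$$
\frac{8K^{2M}}{\epsilon^{2M+2}}\log\frac2\delta
\qquad\text{and}\qquad
\frac{8}{\epsilon^2}\Big[K\log\frac{2M}{\epsilon}\Big]^{2M}\log\frac2\delta
\tag{1}
$$

phase settings suffice for error $\epsilon$ and confidence $1-\delta$, for general and for Gaussian states, respectively. They also bound the variance and deduce a Bernstein refinement.

Most of their proof concerns the bias caused by truncating a phase-space integral, and the two state classes receive separate arguments. The first expands commutators of the state with unbounded quadratures, which is justified by a photon-number cutoff and a limit. The second applies the uncertainty relation in every phase-space direction to bound the covariance matrices from below, and then inverts their sum.

In this paper, we replace both arguments by the inequality $|\tau(\mathbf x,\mathbf y)|^2\le\tau(\mathbf x,\mathbf x)\tau(\mathbf y,\mathbf y)$ for the kernel of a density operator. After one Fourier transform, it reduces both bias bounds to statements about classical random variables. No commutator expansion, photon-number cutoff, uncertainty relation, or matrix inversion is needed. The variance bound becomes a count of equal and unequal index pairs. The analytic results we quote are the classical Plancherel theorem and the inequalities of Hoeffding and Bernstein.

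The ingredients have precedents. For pure states, the characteristic function is the radar ambiguity function, whose moments are classically computed by a Fourier transform in one variable [9]. The second-moment bound used below also follows from a theorem of Lee and Jeong [10], proved by operator methods, and Hertz and De Bièvre [11] expressed that moment through the kernel. Hernández and Riedel [12] bounded off-diagonal entries by diagonal ones, in a wavepacket representation, to prove smoothness of Wigner functions. From Ref. [8] we keep the estimator, its radial randomization, the final Markov and Gaussian tail steps, and the use of concentration. Our contribution is to derive all the required state estimates from a single comparison of marginals.

Sec. II proves the comparison. Sec. III describes the estimator, Sec. IV obtains the sample complexities, and Sec. V concludes. Appendices A and B contain the variance and bias proofs.

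## II. HOMODYNE CONTROL OF THE CHARACTERISTIC FUNCTION

We work on $L^2(\mathbb R^M)$, where $\hat{\mathbf q}$ is multiplication by $\mathbf x$ and $\hat{\mathbf p}=-i\nabla$. A phase-space point is written $\mathbf u=(\mathbf a,\mathbf b)\in\mathbb R^M\times\mathbb R^M$, with $(a_\ell,b_\ell)$ belonging to mode $\ell$. A state $\tau$ has characteristic function

$$
\chi_\tau(\mathbf u)=\operatorname{Tr}\big[\tau\,e^{i(\mathbf a\cdot\hat{\mathbf q}+\mathbf b\cdot\hat{\mathbf p})}\big].
$$

The inner product has the standard representation [13], which we recover below,

$$
f=\frac1{(2\pi)^M}\int\chi_\rho(\mathbf u)\overline{\chi_\sigma(\mathbf u)}\,d\mathbf u .
\tag{2}
$$

Homodyne detection at the setting $\boldsymbol\theta\in[0,\pi)^M$ measures the commuting observables $\hat q_\ell\cos\theta_\ell+\hat p_\ell\sin\theta_\ell$. For $\mathbf s\in\mathbb R^M$, let $\boldsymbol\xi(\boldsymbol\theta,\mathbf s)$ be the point with $(a_\ell,b_\ell)=s_\ell(\cos\theta_\ell,\sin\theta_\ell)$. By the spectral theorem, the outcome $\mathbf x$ obeys the Fourier-slice relation [2]

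$$
\mathbb E\,e^{i\mathbf s\cdot\mathbf x}=\chi_\tau\big(\boldsymbol\xi(\boldsymbol\theta,\mathbf s)\big).
\tag{3}
$$

All our estimates concern the measure

$$
d\mu_\tau(\mathbf u)=(2\pi)^{-M}|\chi_\tau(\mathbf u)|^2\,d\mathbf u .
$$

**Lemma 1 (Two-Shot Comparison).** *Let $\tau$ be any state. Let $\mathbf Q,\mathbf Q'$ be independent outcomes of measuring $\hat{\mathbf q}$ on copies of $\tau$, and let $\mathbf P,\mathbf P'$ be independent outcomes of measuring $\hat{\mathbf p}$. For every measurable $g:\mathbb R^M\to[0,\infty)$,*

$$
\int g(\mathbf b)\,d\mu_\tau\le\mathbb E\,g(\mathbf Q-\mathbf Q'),
\qquad
\int g(\mathbf a)\,d\mu_\tau\le\mathbb E\,g(\mathbf P-\mathbf P').
\tag{4}
$$

*In particular, $\mu_\tau$ has total mass at most one.*

*Proof.* Write $\tau=\sum_m|\phi_m\rangle\langle\phi_m|$. Its kernel is $\tau(\mathbf x,\mathbf y)=\sum_m\phi_m(\mathbf x)\overline{\phi_m(\mathbf y)}$, and $\mathbf Q$ has density $w=\sum_m|\phi_m|^2$. By Cauchy–Schwarz,

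$$
|\tau(\mathbf x,\mathbf y)|^2\le w(\mathbf x)w(\mathbf y).
$$

The operator $e^{i(\mathbf a\cdot\hat{\mathbf q}+\mathbf b\cdot\hat{\mathbf p})}$ sends $\phi(\mathbf x)$ to $e^{i\mathbf a\cdot(\mathbf x+\mathbf b/2)}\phi(\mathbf x+\mathbf b)$. Hence

$$
\chi_\tau(\mathbf a,\mathbf b)=e^{i\mathbf a\cdot\mathbf b/2}\int e^{i\mathbf a\cdot\mathbf x}\,\tau(\mathbf x+\mathbf b,\mathbf x)\,d\mathbf x,
\tag{5}
$$

where the sum over $m$ is dominated by the integrable function $\sqrt{w(\mathbf x+\mathbf b)w(\mathbf x)}$. Plancherel's theorem in $\mathbf a$ gives, for almost every $\mathbf b$,

$$
\frac1{(2\pi)^M}\int|\chi_\tau(\mathbf a,\mathbf b)|^2\,d\mathbf a
=\int|\tau(\mathbf x+\mathbf b,\mathbf x)|^2\,d\mathbf x
\le\int w(\mathbf x+\mathbf b)w(\mathbf x)\,d\mathbf x .
$$

The right side is the density of $\mathbf Q-\mathbf Q'$ at $\mathbf b$, which proves the first inequality. The second is the same calculation in the momentum representation. There $(\mathbf a,\mathbf b)$ is replaced by $(\mathbf b,-\mathbf a)$, and the sign is immaterial because $\mathbf P-\mathbf P'$ is symmetric. Taking $g=1$ bounds the mass. ∎

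Eq. (5) also proves Eq. (2). Parseval's identity in $\mathbf a$ turns its right side into $\iint\rho(\mathbf x+\mathbf b,\mathbf x)\overline{\sigma(\mathbf x+\mathbf b,\mathbf x)}\,d\mathbf x\,d\mathbf b=\operatorname{Tr}(\rho\sigma)$.

## III. ESTIMATION PROTOCOL

**Phase-Space Truncation.** For $R>0$, let $\mathcal D_R$ be the set on which $a_\ell^2+b_\ell^2\le R^2$ for every $\ell$, and define

$$
f_R=\frac1{(2\pi)^M}\int_{\mathcal D_R}\chi_\rho\overline{\chi_\sigma}\,d\mathbf u,
\qquad
c_R=\frac{|\mathcal D_R|}{(2\pi)^M}=\Big(\frac{R^2}{2}\Big)^M .
$$

**The Homodyne Estimator.** One round of the protocol of Ref. [8] draws $\boldsymbol\theta$ uniformly from $[0,\pi)^M$. At this setting, the laboratories measure $n$ copies of $\rho$ and $n$ copies of $\sigma$, obtaining $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ and $\mathbf y^{(1)},\dots,\mathbf y^{(n)}$. From this record $\mathsf D$ they compute

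$$
W=\frac{c_R}{n^2}\sum_{j,k=1}^n\prod_{\ell=1}^M\psi_R\big(x^{(j)}_\ell-y^{(k)}_\ell\big),
\qquad
\psi_R(t)=\frac2{R^2}\int_0^R s\cos(st)\,ds .
$$

The estimator $\widetilde f_R$ is the average of $W$ over $N_\theta$ independent rounds. It consumes $2nN_\theta$ copies in total.

**Lemma 2 (Range and Mean).** *The single-round statistic satisfies $|W|\le c_R$ and $\mathbb EW=f_R$.*

*Proof.* Let $\mathbf S$ be independent of $\mathsf D$, with independent components of density $|s|/R^2$ on $[-R,R]$. In signed polar coordinates, $\mathbf U=\boldsymbol\xi(\boldsymbol\theta,\mathbf S)$ is seen to be uniform on $\mathcal D_R$. Since $\psi_R(t)=\mathbb Ee^{iS_\ell t}$,

$$
W=c_R\,\mathbb E\Big[\frac1{n^2}\sum_{j,k}Z_{jk}\,\Big|\,\mathsf D\Big],
\qquad
Z_{jk}=e^{i\mathbf S\cdot(\mathbf x^{(j)}-\mathbf y^{(k)})}.
\tag{6}
$$

Thus $|W|\le c_R$. Given $\boldsymbol\theta$ and $\mathbf S$, the shots are independent, so Eq. (3) gives $\mathbb EZ_{jk}=\mathbb E[\chi_\rho(\mathbf U)\overline{\chi_\sigma(\mathbf U)}]=f_R/c_R$. ∎

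**Theorem 3 (Variance of the Estimator).** *For all states, all $R>0$, and all positive integers $n,N_\theta$,*

$$
\operatorname{Var}\widetilde f_R\le\frac{v_{R,n}}{N_\theta},
\qquad
v_{R,n}=\frac{c_R^2}{n^2}+c_R\Big(1-\frac1{n^2}\Big).
\tag{7}
$$

The weight $1/n^2$ is the chance that two randomly chosen index pairs $(j,k)$ coincide. Appendix A turns this observation into a proof.

## IV. SAMPLE COMPLEXITY UNDER ENERGY AND GAUSSIAN ASSUMPTIONS

Fix $0<\epsilon,\delta<1$. We seek conditions under which

$$
\Pr\big(|\widetilde f_R-f|\le\epsilon\big)\ge1-\delta .
\tag{8}
$$

Let $\hat N=\frac12(\hat{\mathbf q}^2+\hat{\mathbf p}^2-M)$ be the total photon number. The energy constraint is

$$
\operatorname{Tr}(\rho\hat N),\ \operatorname{Tr}(\sigma\hat N)\le ME,
\tag{9}
$$

and we continue to write $K=4ME+2M$.

**Theorem 4 (Truncation-Bias Bounds).** *Under Eq. (9), for every $R>0$,*

$$
|f-f_R|\le K/R^2 .
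\tag{10}
$$

*If both states are also Gaussian, then*

$$
|f-f_R|\le M e^{-R^2/(2K)} .
\tag{11}
$$

Both bounds are deduced from Lemma 1 in Appendix B. It remains to control the fluctuations of $\widetilde f_R$ around $f_R$.

### A. Hoeffding Bound

Hoeffding's inequality [14] states that the average of $N$ independent, identically distributed variables in $[-c,c]$ deviates from its mean by at least $t$ with probability at most $2e^{-Nt^2/(2c^2)}$. Suppose that $|f-f_R|\le\beta<\epsilon$. By Lemma 2, taking $t=\epsilon-\beta$ shows that Eq. (8) holds whenever

$$
N_\theta\ge\frac{2c_R^2}{(\epsilon-\beta)^2}\log\frac2\delta .
\tag{12}
$$

**Mean-Energy Constraint.** For $R^2=2K/\epsilon$, Eq. (10) allows $\beta=\epsilon/2$, and $c_R=(K/\epsilon)^M$. Eq. (12) becomes the first count in Eq. (1).

**Corollary 5 (Setting Count for Energy-Constrained States).** *Assume Eq. (9) and take $R^2=2K/\epsilon$. For every $n\ge1$, Eq. (8) holds if*

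$$
N_\theta\ge\frac{8K^{2M}}{\epsilon^{2M+2}}\log\frac2\delta .
$$

**Gaussian States.** For $R^2=2K\log(2M/\epsilon)$, Eq. (11) allows $\beta=\epsilon/2$, and $c_R=[K\log(2M/\epsilon)]^M$. This gives the second count.

**Corollary 6 (Setting Count for Gaussian States).** *Let $\rho,\sigma$ be Gaussian states satisfying Eq. (9), and take $R^2=2K\log(2M/\epsilon)$. For every $n\ge1$, Eq. (8) holds if*

$$
N_\theta\ge\frac8{\epsilon^2}\Big[K\log\frac{2M}\epsilon\Big]^{2M}\log\frac2\delta .
$$

### B. Bernstein Bound

Bernstein's inequality [15] bounds the same deviation probability by $2\exp[-Nt^2/(2v+2Lt/3)]$ when each variable has variance at most $v$ and lies within $L$ of its mean. Theorem 3 and Lemma 2 allow $v=v_{R,n}$ and $L=2c_R$. Taking $t=\epsilon-\beta$ again proves the following.

**Proposition 7 (Dependence on the Number of Shots).** *If $|f-f_R|\le\beta<\epsilon$, then Eq. (8) holds whenever*

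$$
N_\theta\ge\Big[\frac{2v_{R,n}}{(\epsilon-\beta)^2}+\frac{4c_R}{3(\epsilon-\beta)}\Big]\log\frac2\delta .
$$

*In particular, with the assumptions and radius of either Corollary 5 or Corollary 6, it suffices that*

$$
N_\theta\ge\frac8{\epsilon^2}\Big[\frac{c_R^2}{n^2}+\Big(1-\frac1{n^2}+\frac\epsilon3\Big)c_R\Big]\log\frac2\delta .
$$

Inserting the two values of $c_R$ above recovers both Bernstein counts of Ref. [8].

## V. CONCLUSION

We have obtained the variance, bias, and sample-complexity bounds of Ref. [8], with unchanged constants, from one comparison between the characteristic function and pairs of homodyne outcomes.

The comparison also applies outside the two state classes. A point outside $\mathcal D_R$ has a coordinate of modulus greater than $R/\sqrt2$. Lemma 1 with indicator functions, together with Eq. (B1), therefore gives for arbitrary states

$$
|f-f_R|\le\max_{\tau\in\{\rho,\sigma\}}\Big[\Pr\big(\sqrt2\,\|\mathbf Q-\mathbf Q'\|_\infty>R\big)+\Pr\big(\sqrt2\,\|\mathbf P-\mathbf P'\|_\infty>R\big)\Big].
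$$

Each probability can be estimated in one laboratory at one fixed setting, without an energy bound. This offers a starting point for choosing $R$ from data, a question raised in Ref. [8].

## Appendix A: Variance of the Estimator

We prove Theorem 3. Since the rounds are independent, it suffices to show that $\mathbb EW^2\le v_{R,n}$. Jensen's inequality in Eq. (6) gives

$$
\mathbb EW^2\le\frac{c_R^2}{n^4}\sum_{j,k,j',k'}\mathbb E\big[Z_{jk}\overline{Z_{j'k'}}\big].
$$

The $n^2$ terms with $(j,k)=(j',k')$ equal one. If $j\ne j'$, average first over $\mathbf x^{(j)}$ and $\mathbf x^{(j')}$. By Eq. (3), this leaves $|\chi_\rho(\mathbf U)|^2$ times a factor of modulus one. The mass bound in Lemma 1 then gives

$$
\big|\mathbb E\big[Z_{jk}\overline{Z_{j'k'}}\big]\big|\le\mathbb E|\chi_\rho(\mathbf U)|^2=\frac{\mu_\rho(\mathcal D_R)}{c_R}\le\frac1{c_R}.
$$

If $k\ne k'$, the same argument applies with $\sigma$. Hence $\mathbb EW^2\le c_R^2n^{-4}[n^2+(n^4-n^2)/c_R]=v_{R,n}$. ∎

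## Appendix B: Truncation-Bias Bounds

We prove Theorem 4. Eq. (2) and $2|\chi_\rho\chi_\sigma|\le|\chi_\rho|^2+|\chi_\sigma|^2$ give

$$
|f-f_R|\le\max_{\tau\in\{\rho,\sigma\}}\mu_\tau(\mathcal D_R^c).
\tag{B1}
$$

Fix $\tau\in\{\rho,\sigma\}$. The energy constraint enters only through

$$
\mathbb E\|\mathbf Q-\mathbf Q'\|^2+\mathbb E\|\mathbf P-\mathbf P'\|^2
\le2\,\mathbb E\|\mathbf Q\|^2+2\,\mathbb E\|\mathbf P\|^2
=4\operatorname{Tr}(\tau\hat N)+2M\le K .
\tag{B2}
$$

### 1. Mean-Energy Bound

Outside $\mathcal D_R$ we have $\|\mathbf a\|^2+\|\mathbf b\|^2>R^2$. Lemma 1 with $g=\|\cdot\|^2$ and Eq. (B2) yield

$$
R^2\mu_\tau(\mathcal D_R^c)\le\int\big(\|\mathbf a\|^2+\|\mathbf b\|^2\big)\,d\mu_\tau\le K .
$$

With Eq. (B1), this proves Eq. (10).

### 2. Gaussian Bound

A state is Gaussian when $\chi_\tau$ is the exponential of an imaginary linear form minus a real quadratic form [1]. Since $\mu_\tau$ has mass $\kappa\in(0,1]$, it is then $\kappa$ times the law of a centered normal vector $(\mathbf A,\mathbf B)$. By Eq. (3), the homodyne outcomes are normal as well. Lemma 1 with $g(\mathbf b)=e^{tb_\ell}$ therefore reads

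$$
\kappa\exp\Big(\frac{t^2}2\,\mathbb EB_\ell^2\Big)\le\exp\Big(\frac{t^2}2\,\mathbb E(Q_\ell-Q'_\ell)^2\Big).
$$

Letting $t\to\infty$ gives $\mathbb EB_\ell^2\le\mathbb E(Q_\ell-Q'_\ell)^2$. Likewise, $\mathbb EA_\ell^2\le\mathbb E(P_\ell-P'_\ell)^2$.

By Eq. (B2), the covariance matrix of $(A_\ell,B_\ell)$ thus has trace at most $K$, so both of its eigenvalues are at most $K$. Along its principal axes, $A_\ell^2+B_\ell^2\le K(G_1^2+G_2^2)$ for independent standard normal variables $G_1,G_2$. Since $\Pr(G_1^2+G_2^2>r)=e^{-r/2}$,

$$
\mu_\tau(\mathcal D_R^c)\le\kappa\sum_{\ell=1}^M\Pr\big(A_\ell^2+B_\ell^2>R^2\big)\le Me^{-R^2/(2K)} .
$$

With Eq. (B1), this proves Eq. (11). ∎
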